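# How Much Over-parametrization Does Burer-Monteiro Factorization Need to Match Semidefinite Programming?

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank matrix completion is commonly solved by semidefinite programming (SDP) or by Burer-Monteiro (B-M) factorization. Yalcin, Ma, Lavaei and Sojoudi separated the two methods on a low-complexity class of instances: SDP is always exact there, whereas a factor with as many columns as the true rank $r$ can have spurious local minima. With $n$ columns the separation disappears. We ask how many columns are really needed. First, we construct incoherent rank-one instances, with half of the entries observed, that have a spurious local minimum with $n/2-1$ columns. Second, we prove that more than $(2r+3)\mu$ columns always suffice, where $\mu$ is computed from the observed entries. At rank one this is tight up to a factor $5/2$, and the threshold for sign matrices on graphs of maximum degree $d$ is $\Theta(\sqrt d)$. Third, after a rescaling of the residuals that uses only the data, $2r+3$ columns suffice for every graph and every ground truth in the class. For every $r$, $2r+2$ columns do not.

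## 1 Introduction

Recovering a positive semidefinite (PSD) matrix $M^*\in\mathbb R^{n\times n}$ of rank $r$ from some of its entries is a basic task in synchronization, kernel learning and state estimation. The SDP method minimizes the trace over all PSD completions. The B-M method (Burer and Monteiro 2003) fits $XX^T$ to the data by local search over $X\in\mathbb R^{n\times p}$. The number $p$ is called the search rank.

Yalcin et al. (2023) compared these methods at $p=r$. Their main example in favor of SDP is a class of block patterns on which SDP always succeeds, although the B-M objective can have exponentially many spurious local minima. At $p=n$, however, the B-M method merely reparametrizes a convex problem. It must therefore catch up with SDP on this class at some intermediate search rank. We locate that rank, which determines whether the advantage of SDP can be had at a low storage cost.

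### Problem Formulation

We use the low-complexity class of Yalcin et al. (2023, Definition 3), without partially observed blocks.

**Definition 1 (Low-complexity instance).** Let $\mathcal G$ be a connected graph on $[m]$, $m\ge2$, with a self-loop at every vertex. Let $\mathcal E$ be its set of ordered adjacent pairs, including the pairs $(i,i)$. Let $n=mr$ and $M^*=ZZ^T$, where $Z$ stacks invertible blocks $Z_1,\dots,Z_m\in\mathbb R^{r\times r}$. The block $M^*_{ij}=Z_iZ_j^T$ is observed if and only if $(i,j)\in\mathcal E$.

SDP solves every such instance because $M^*$ is its only PSD completion. Indeed, if $XX^T$ fits the data, then the matrices $U_i=Z_i^{-1}X_i$ satisfy $U_iU_j^T=I$ on $\mathcal E$. Hence $\|U_i-U_j\|_F=0$ on every edge.

The B-M method minimizes
$$f(X)=\sum_{(i,j)\in\mathcal E}\|X_iX_j^T-M^*_{ij}\|_F^2,\qquad X_i\in\mathbb R^{r\times p}.\tag{1}$$

**Definition 2 (Benign landscape).** A second-order critical point has zero gradient and a PSD Hessian. A loss is *benign at search rank $p$* if every such point satisfies $XX^T=M^*$. A local minimum with $XX^T\ne M^*$ is *spurious*.

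### Background and Related Work

Spurious minima for easy completion problems at $p=r$ were found by Cheng and Ge (2018) and Yalçın et al. (2022). Zhang (2022) proved that over-parametrization removes spurious minima once $p>\frac14(\kappa-1)^2r$, where $\kappa$ is the condition number of the loss as a function of $XX^T$. For (1), this number is infinite as soon as one entry is missing. The weaker isometry assumptions of McRae (2026) also exclude matrix completion. Guarantees such as that of Ge, Lee and Ma (2016) require random sampling and a regularizer.

For the Max-Cut SDP, O'Carroll, Srinivas and Vijayaraghavan (2022) designed cost matrices with spurious minima at search rank $n/2$. Our examples have no cost matrix or weights to design: they are unweighted, noiseless, rank-one completion problems. For the related quartic loss of distance geometry, benign landscapes after over-parametrization are known on the complete graph (Criscitiello et al. 2025; Criscitiello 2026).

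The closest positive results concern synchronization, where $U_iU_i^T=I$ is a hard constraint. McRae and Boumal (2024) proved that the objective $\sum\langle U_i,U_j\rangle$, which is linear in the Gram matrix, is benign on every connected graph for $p\ge r+2$. For $r=1$, Markdahl, Thunberg and Gonçalves (2018) treat more general potentials on spheres, including the quartic one for $p\ge5$. That is the constrained rank-one analogue of our Theorem 3.

On the constraint set, our descent directions coincide with those of McRae and Boumal. Averaging the second variation over such fields is classical for harmonic maps (Xin 1980; Leung 1982), and the associated linear fractional maps appear in synchronization dynamics (Lohe 2019). We use the fact that these maps multiply the residuals of (1) by invertible matrices, even far from the constraint set.

### Our Contributions

1. The B-M method can need a search rank linear in $n$ on rank-one instances that SDP solves (Theorem 1).
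2. A sufficient search rank can be read from the data, on every graph and at every rank (Theorem 2). For $r=1$ it is optimal up to a factor $5/2$.
3. For a rescaled least-squares loss, the worst-case threshold is exactly $2r+3$ (Theorems 3 and 4). It does not depend on the dimension, the graph or the conditioning of $M^*$.

## 2 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The symmetric and skew-symmetric parts of $A$ are $\operatorname{sym}A$ and $\operatorname{skew}A$. The degree $d_i$ does not count the self-loop. Given $X$, we put $M_{ij}=X_iX_j^T$ and $R_{ij}=M_{ij}-M^*_{ij}$.

All our losses can be written as $F(X)=\sum_{\mathcal E}c_{ij}\|R_{ij}\|_F^2$ with $c_{ij}=c_{ji}>0$. A point is critical if $\sum_jc_{ij}R_{ij}X_j=0$ for all $i$. Half of the Hessian is the quadratic form
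$$Q(V)=\sum_{\mathcal E}c_{ij}\Big(\|X_iV_j^T+V_iX_j^T\|_F^2+2\langle R_{ij},V_iV_j^T\rangle\Big).\tag{2}$$

## 3 Limits of Over-parametrization

We begin with the smallest member of our family of counterexamples.

**Example 1.** Let $\mathcal G$ be the graph of the three-dimensional cube, with self-loops, and let $M^*$ be the $8\times8$ all-ones matrix. Take the rows of $X$ to be the vertices $(\pm1,\pm1,\pm1)/\sqrt2$. The residual is $1/2$ on each loop and $-1/2$ on each edge. Every row is the sum of its three neighbors, so $X$ is critical. The proof of Theorem 1 shows that it is a local minimum.

The vertices of a cube form two opposite simplices, and this description extends to all dimensions. Let $\mathcal G_{p,N}$ have vertex set $\{A,B\}\times[p+1]\times[N]$. It has all self-loops, and it joins $(A,a,i)$ to $(B,b,j)$ whenever $a\neq b$.

**Theorem 1.** Let $p\ge3$ and $1\le N\le p-2$. There is a rank-one instance $M^*=zz^T$ on $\mathcal G_{p,N}$ for which (1) has a spurious local minimum at search rank $p$. The Hessian at this point is positive definite modulo the rotations $X\mapsto XO$. Moreover:

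1. If $N=1$, then $p=n/2-1$, exactly half of the entries are observed, and $\max_iz_i^2\le2\|z\|^2/n$.
2. If $N=p-2$, then $z$ is the all-ones vector and every degree is $p(p-2)$.

The loss is strictly larger on the boundary of a small neighborhood of the spurious orbit. Hence a spurious minimum survives small changes of $z$. It also survives if the missing entries are revealed with a small weight, as in the perturbed sensing operators of Yalcin et al. (2023).

Part 1 is optimal up to a factor of about two, since (1) is benign for $p\ge n$. To see this, let $R$ be the residual matrix, with zeros outside $\mathcal E$, at a second-order critical point. Then $RX=0$. Either $X$ has rank $n$ and $R=0$, or $X$ has a kernel and (2) gives $R\succeq0$. In both cases $f=-\langle R,M^*\rangle\le0$.

## 4 Benefits of Over-parametrization

### A Search Rank Computed from the Data

The residual $X_iX_j^T-Z_iZ_j^T$ is an inner product of $[X_i\ Z_i]$ and $[X_j\ Z_j]$ with signature $(p,r)$, so hyperbolic rotations preserve it. We apply such a rotation and then restore each $Z_i$ by a left multiplication. For small $G\in\mathbb R^{r\times p}$, this gives
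$$B_i=\big(Z_i(I+GG^T)^{1/2}+X_iG^T\big)Z_i^{-1},\qquad X_i(G)=B_i^{-1}\big(X_i(I+G^TG)^{1/2}+Z_iG\big).$$

**Lemma 1.** The residuals of $X(G)$ are $B_i^{-1}R_{ij}B_j^{-T}$. The curve $t\mapsto X(tG)$ has initial velocity $V_i^G=Z_iG-K_iX_i$, where $K_i=X_iG^TZ_i^{-1}$. If $X$ is critical and $G$ has independent standard Gaussian entries, then
$$\mathbb E\,Q(V^G)=2\sum_{\mathcal E}c_{ij}\ell_{ij}.$$
Here, with $R=R_{ij}$ and $P_i=M_{ii}(M_{ii}^*)^{-1}$,
$$\begin{aligned}\ell_{ij}={}&\tfrac12\|X_i\|_F^2\|Z_i^{-1}R\|_F^2+\tfrac12\|X_j\|_F^2\|RZ_j^{-T}\|_F^2+\operatorname{tr}(Z_i^{-1}RZ_j^{-T})\langle R,M_{ij}\rangle\\&+\operatorname{tr}(R^TZ_i^{-T}Z_j^{-1}R^TM_{ij})+\langle R,P_iR+RP_j^T\rangle-p\|R\|_F^2.\end{aligned}\tag{3}$$

Every term of (3) is quadratic in an *observed* residual, so no isometry assumption is needed. The coefficients are controlled by
$$\mu=\max_{i}\frac{\|M^*_{ii}\|+\big\|\sum_{j:(i,j)\in\mathcal E}M^*_{ij}M^*_{ji}\big\|^{1/2}}{2\lambda_{\min}(M^*_{ii})}.$$

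**Theorem 2.** For every low-complexity instance, the loss (1) is benign at every search rank $p>(2r+3)\mu$.

If the blocks $Z_i$ are orthogonal and the maximum degree is $d$, then $\mu=(1+\sqrt{d+1})/2$. The instances in part 2 of Theorem 1 therefore fail at exactly $p=2\mu$, while Theorem 2 guarantees success for $p>5\mu$. Choosing $p=1+\lfloor\sqrt{d+1}\rfloor$ in Theorem 1 gives the following result.

**Corollary 1.** Fix $d\ge3$, and consider the instances with $r=1$, $z\in\{\pm1\}^n$ and maximum degree at most $d$. All of them are benign for $p>\frac52(1+\sqrt{d+1})$. One of them has a spurious local minimum at $p=1+\lfloor\sqrt{d+1}\rfloor$.

Thus, in the worst case, observing more entries per row *increases* the required search rank.

### The Exact Threshold after Rescaling

The examples above exploit diagonal observations that carry too little weight. This can be corrected using only the data. Fix $\alpha\ge128$ and define
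$$\hat f(X)=\sum_{\mathcal E}c_{ij}\big\|(M^*_{ii})^{-1/2}R_{ij}(M^*_{jj})^{-1/2}\big\|_F^2,\qquad c_{ii}=\alpha d_i,\quad c_{ij}=1\ \ (i\ne j).\tag{4}$$
This is still an unconstrained least-squares problem, and it has the same global minima as (1).

**Theorem 3.** For every low-complexity instance, the loss (4) is benign at every search rank $p\ge2r+3$.

**Theorem 4.** For every $r\ge1$ and $\alpha\ge128$, there is a graph on which (4) has a spurious local minimum at search rank $2r+2$, for every ground truth allowed by Definition 1.

At $p=2r+3$ the leading terms of (3) can cancel, so Theorem 3 rests on the sign of the cubic terms. For Theorem 4, we place vertices on the manifold of orthonormal $r$-frames. We join two frames when one is obtained by turning all rows of the other through the same small angle. This configuration is stable, and it can be approximated by a finite graph. Together with the bound $r+2$ of McRae and Boumal, Theorem 4 shows that least squares needs at least $r+1$ more columns than their constrained objective in the worst case.

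## 5 Conclusions

We studied the search rank at which the B-M method matches SDP on low-complexity completion problems. For the standard loss at rank one, it is $\Theta(n)$ in the worst case and $\Theta(\sqrt d)$ for sign matrices. After rescaling, it is exactly $2r+3$ at every rank. The advantage of SDP on this class therefore withstands heavy over-parametrization alone, but not mild over-parametrization combined with rescaling.

For the standard loss, the sharp constants and the optimal dependence on $r$ remain open. Our guarantees concern noiseless data, and the graph in Theorem 4 is not explicit.

## Appendices

### Proof of Theorem 1

**Construction.** Put $k=p+1$. Let $e_1,\dots,e_k\in\mathbb R^p$ be the unit vertices of a regular simplex, so that
$$\sum_ae_a=0,\qquad\langle e_a,e_b\rangle=-\frac1p\ \ (a\neq b),\qquad\sum_ae_ae_a^T=\frac kpI.$$
Choose $\rho_A\ge\rho_B>1$ with
$$\rho_A\rho_B=p/2,\qquad(\rho_A^2-1)(\rho_B^2-1)=N^2/4.$$
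This is possible because, along the curve defined by the first equation, the second product takes every value in $(0,(p-2)^2/4]$. Let $z$ take the positive values $z_A$ and $z_B$ on the two sides, where
$$z_A^4=\frac{N\rho_B}{2\rho_A(\rho_A^2-1)},\qquad z_B^4=\frac{N\rho_A}{2\rho_B(\rho_B^2-1)}.$$
Then $z_Az_B=1$. If $N=p-2$, we take $\rho_A=\rho_B$ and obtain $z_A=z_B=1$. The other assertions in parts 1 and 2 follow by counting.

Write the rows of $X$ as $z_vu_v$. Then $f=\sum c_{vw}(\langle u_v,u_w\rangle-1)^2$, with weight $1$ on the edges and weights $z_A^4,z_B^4$ on the loops. Set
$$u_{(A,a,i)}=\rho_Ae_a,\qquad u_{(B,b,j)}=-\rho_Be_b.$$
Every edge has residual $-1/2$, so $f>0$. The first-order condition at $(A,a,i)$ reads
$$z_A^4(\rho_A^2-1)\rho_Ae_a+\tfrac N2\rho_B\sum_{b\ne a}e_b=0,$$
which holds by the choice of $z_A$. The other side is symmetric.

**The Hessian.** The form $Q$ is invariant under permutations of the $N$ copies in each class. It therefore splits between directions with zero sum on each class and directions that are constant on each class. For a nonzero direction of the first kind, the residual terms of (2) cancel on the edges and have positive sum on the loops. Hence $Q>0$.

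Write a direction of the second kind as $\rho_Ax_a$ on side $A$ and $-\rho_By_b$ on side $B$. Let $\bar x,\bar y$ be the averages of the $x_a$ and the $y_b$, and put $E_{ab}=\langle x_a,e_b\rangle+\langle e_a,y_b\rangle$. Substitution in (2) gives
$$\frac{2Q}{N^2p}=p\sum_{a\ne b}E_{ab}^2+\sum_a\|x_a-y_a\|^2+2k^2\langle\bar x,\bar y\rangle+D,$$
where $D$ is a combination of all the $\langle x_a,e_a\rangle^2$ and $\langle y_a,e_a\rangle^2$ with positive coefficients.

Let $K=\operatorname{skew}E$. Then $(K\mathbf 1)_a=\frac k2\langle\bar y-\bar x,e_a\rangle$. The nonzero singular values of $K$ come in pairs, so
$$p\|K\|_F^2\ge\frac{2p}{k}\|K\mathbf 1\|^2=\frac{k^2}2\|\bar x-\bar y\|^2.$$
Consequently,
$$\frac{2Q}{N^2p}\ge p\sum_{a\ne b}(\operatorname{sym}E)_{ab}^2+\sum_a\|x_a-y_a\|^2+\frac{k^2}2\|\bar x+\bar y\|^2+D\ge0.$$

If $Q=0$, then $x_a=y_a$, $\bar x=0$ and $E=0$. Since $\bar x=0$, there is a linear map $\Omega$ with $x_a=\Omega e_a$. Since $E=0$, this map is skew-symmetric. The kernel of the Hessian is thus the tangent space of the rotation orbit. As $f$ is invariant under rotations, the point is a local minimum. ∎

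### Proof of Lemma 1

Put $C=(I+GG^T)^{1/2}$ and $C'=(I+G^TG)^{1/2}$. Since $GC'=CG$, expanding the products gives
$$(X_iC'+Z_iG)(X_jC'+Z_jG)^T-(Z_iC+X_iG^T)(Z_jC+X_jG^T)^T=R_{ij}.$$
Multiplying by $B_i^{-1}$ on the left and by $B_j^{-T}$ on the right proves the first claim.

Along the curve $tG$, we have
$$B_i^{-1}=I-tK_i+t^2H_i+O(t^3),\qquad H_i=K_i^2-\tfrac12Z_iGG^TZ_i^{-1}.$$
This gives the velocity. At a critical point, $Q(V^G)$ is the coefficient of $t^2$ in $F(X(tG))$. Hence
$$Q(V^G)=\sum_{\mathcal E}c_{ij}\Big(\|K_iR+RK_j^T\|_F^2+2\langle R,H_iR+RH_j^T+K_iRK_j^T\rangle\Big).$$
For matrices $A$ of the appropriate sizes, we have $\mathbb E\,GG^T=pI$, $\mathbb E\,G^TAG=(\operatorname{tr}A)I$ and $\mathbb E\,GAG=A^T$. These identities yield
$$\begin{aligned}\mathbb E\|K_iR\|_F^2&=\|X_i\|_F^2\|Z_i^{-1}R\|_F^2,&\mathbb E\langle K_iR,RK_j^T\rangle&=\operatorname{tr}(R^TZ_i^{-T}Z_j^{-1}R^TM_{ij}),\\ \mathbb EH_i&=P_i-\tfrac p2I,&\mathbb E\,K_iRK_j^T&=\operatorname{tr}(Z_i^{-1}RZ_j^{-T})M_{ij}.\end{aligned}$$
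Substitution gives (3). ∎

### Proof of Theorem 2

At a critical point of any weighted loss $F$, multiplying the first-order condition by $X_i^T$ gives
$$\sum_jc_{ij}R_{ij}M_{ij}^T=0.\tag{5}$$
Taking the symmetric part and completing the square, we obtain
$$\sum_jc_{ij}\big(M_{ij}-\tfrac12M^*_{ij}\big)\big(M_{ij}-\tfrac12M^*_{ij}\big)^T=\tfrac14\sum_jc_{ij}M^*_{ij}M^*_{ji}.\tag{6}$$

Now let $c_{ij}=1$, and keep only the term $j=i$ on the left. Since $\|X_i\|^2=\|M_{ii}\|$ and $\|Z_i^{-1}\|^2=1/\lambda_{\min}(M^*_{ii})$, it follows that $\|X_i\|^2\|Z_i^{-1}\|^2\le\mu$ for all $i$.

We have $\|X_i\|_F\le\sqrt r\|X_i\|$, and $|\operatorname{tr}A|\le\sqrt r\|A\|_F$ for $A\in\mathbb R^{r\times r}$. The first five terms of (3) are therefore at most $\mu\|R\|_F^2$ times $r/2$, $r/2$, $r$, $1$ and $2$, respectively. At a second-order critical point, Lemma 1 gives
$$0\le\mathbb E\,Q(V^G)\le2\big((2r+3)\mu-p\big)f(X).$$
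Hence $f(X)=0$, and $XX^T=M^*$ by uniqueness of the completion. ∎

### Proof of Theorem 3

The matrices $(M^*_{ii})^{-1/2}Z_i$ are orthogonal. Replacing $X_i$ by $Z_i^{-1}X_i$ therefore turns (4) into
$$\hat f(X)=\sum_{\mathcal E}c_{ij}\|X_iX_j^T-I\|_F^2,\tag{7}$$
so we may assume that $Z_i=I$. Let $X$ be second-order critical. By (6),
$$\sigma:=\max_i\|M_{ii}\|\le\tfrac12\big(1+\sqrt{1+1/\alpha}\big)\le1.002.$$
Also, $\|M_{ij}\|\le\sigma$ for all $i,j$.

We use the normalized Schatten norms $|A|_q=(\frac1r\operatorname{tr}(A^TA)^{q/2})^{1/q}$, which are nondecreasing in $q$. Put $x_{ij}=|R_{ij}|_3$ and $b_i=|(R_{ii})_+|_3$, where $(\cdot)_+$ denotes the positive part.

**A bound for one pair.** Fix $(i,j)\in\mathcal E$, possibly a loop. Write $R=R_{ij}$, $x=x_{ij}$ and $b=(b_i+b_j)/2$. Insert $M_{ij}=I+R$ and $M_{ii}=I+R_{ii}$ in (3). Using $p\ge2r+3$ and $\operatorname{tr}(R^2)\le\|R\|_F^2$, we get
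$$\begin{aligned}\ell_{ij}\le{}&\big[(\operatorname{tr}R)^2-r\|R\|_F^2\big]+\big[\operatorname{tr}R+\tfrac12\operatorname{tr}(R_{ii}+R_{jj})\big]\|R\|_F^2\\&+\big[\langle R,R^TR\rangle+\langle R,R_{ii}R+RR_{jj}\rangle\big].\end{aligned}$$
Write $R=\tau I+R_0$ with $\operatorname{tr}R_0=0$. The first term equals $-r^2|R_0|_2^2$.

Since $(X_i-X_j)(X_i-X_j)^T\succeq0$, we have
$$\operatorname{sym}R\preceq\tfrac12(R_{ii}+R_{jj}).\tag{8}$$
Thus $\tau\le b$, which implies $\tau\le2b-|\tau|$. As $|\tau|\le|R|_2\le x$, the second term is at most $r^2(3bx^2-|\tau|^3)$. By (8) and Hölder's inequality, the third term is at most $3rbx^2$.

The matrix $R_0$ is also the traceless part of $M_{ij}$. Hence $\|R_0\|\le2\sigma$ and $|R_0|_3^3\le2\sigma|R_0|_2^2$. Hölder's inequality gives
$$x^3\le(|\tau|+|R_0|_3)^3\le(1+\sqrt{2\sigma})^2\big(|\tau|^3+|R_0|_2^2\big)\le6\big(|\tau|^3+|R_0|_2^2\big).$$
Combining these estimates,
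$$\ell_{ij}/r^2\le-\tfrac16x^3+6bx^2.\tag{9}$$

**Summation.** Let $T=\sum_{i\ne j}x_{ij}^3$, where the sum is over observed pairs, and let $\beta=\sigma/\alpha$. Each positive eigenvalue $\lambda$ of $R_{ii}$ gives an eigenvalue $\lambda(1+\lambda)\ge\lambda$ of $R_{ii}M_{ii}$. Hence (5) yields
$$b_i\le|R_{ii}M_{ii}|_3\le\frac\beta{d_i}\sum_{j\ne i}x_{ij}.$$
By Jensen's inequality, $\sum_id_ib_i^3\le\beta^3T$. By Hölder's inequality, $\sum_{i\ne j}b_ix_{ij}^2\le\beta T$.

On a loop, the right side of (9) is at most $1152b_i^3$, its value at $x=24b_i$. Lemma 1 now gives
$$0\le\frac1{r^2}\sum_{\mathcal E}c_{ij}\ell_{ij}\le\Big(-\frac16+6\beta+1152\alpha\beta^3\Big)T\le\Big(-\frac16+0.047+0.071\Big)T.$$
So $T=0$, and every $b_i$ vanishes. Thus $R_{ij}=0$ on the edges and $R_{ii}\preceq0$. Applying (8) to an edge at $i$ forces $R_{ii}=0$. ∎

### Proof of Theorem 4

We work with (7), which does not depend on the ground truth, and set $p=2r+2$. We first construct a local minimum of a continuous version of (7), and then discretize it.

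Let $\mathcal S=\{U\in\mathbb R^{r\times p}:UU^T=I\}$, with its uniform probability measure. Let $U,W\in\mathcal S$ be the two halves of a uniformly random orthonormal $2r$-frame, and put
$$U_\theta=U\cos\theta+W\sin\theta,\qquad(A_\theta\varphi)(U)=\mathbb E[\varphi(U_\theta)\mid U].$$
The pair $(U,U_\theta)$ is exchangeable, so $A_\theta$ is self-adjoint on $L^2(\mathcal S)$. It fixes constants and multiplies linear functions by $\cos\theta$.

The maps $(U,W)\mapsto(U_\theta,U_{\theta+\pi/2})$ form a measure-preserving circle action. Let $a_k(\varphi)$ be the squared norm of the component of $\varphi(U)$ with frequencies $\pm k$. The $a_k$ are PSD quadratic forms, and
$$\langle\varphi,A_\theta\varphi\rangle=\sum_{k\ge0}a_k(\varphi)\cos k\theta.\tag{10}$$

**Lemma 2.** (i) If $\varphi_j\rightharpoonup\varphi$ weakly in $L^2(\mathcal S)$, then $a_k(\varphi_j)\to a_k(\varphi)$ for each $k$. (ii) If $\varphi$ is orthogonal to all affine functions, then $\sum_kk^2a_k(\varphi)\ge2\|\varphi\|_{L^2}^2$.

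*Proof.* (i) Averaging $A_\theta$ against the Poisson kernel with parameter $1/2$ gives a self-adjoint operator $B$ with $\langle\varphi,B\varphi\rangle=\sum_k2^{-k}a_k(\varphi)$. It suffices to show that $B$ is compact.

Let $U_\circ=[I\ 0\ 0]$ and $W_\circ=[0\ I\ 0]$, and let $J=U_\circ^TW_\circ-W_\circ^TU_\circ$. Lift functions to $SO(p)$ through $g\mapsto U_\circ g$. Then $B$ becomes convolution with the law of $\exp(\theta\kappa^{-1}J\kappa)$, where $\kappa$ is uniform in the stabilizer $SO(p-r)$ of $U_\circ$.

The matrices $\kappa^{-1}J\kappa$ span the off-diagonal $r\times(p-r)$ blocks of $\mathfrak{so}(p)$, and these blocks generate that Lie algebra. So every element of $SO(p)$ is a finite product of such exponentials. By Sard's theorem, for some $l$ the product map $(\mathbb R\times SO(p-r))^l\to SO(p)$ is a submersion at some point. It is analytic on a connected domain, so it is a submersion almost everywhere. Hence $B^l$ is convolution with an $L^1$ function on a compact group, and is compact. Since $B$ is self-adjoint, $B$ is compact too.

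(ii) Let $\mathcal P_l$ be the space of polynomial functions on $\mathcal S$ of degree at most $l$. On these spaces, define the symmetric operator $L=-\partial_\theta^2A_\theta|_{\theta=0}$. Put $g_{bc}(U)=(U^TU)_{bc}$. Then
$$\mathbb E[W_{ab}W_{a'c}\mid U]=\delta_{aa'}\frac{\delta_{bc}-g_{bc}(U)}{p-r}.$$
For a homogeneous polynomial $\psi$ of degree $l$, it follows that
$$L\psi=l\psi+\frac1{p-r}\sum_{b,c}g_{bc}(U)\,g_{bc}(\partial)\psi-\frac1{p-r}\sum_bg_{bb}(\partial)\psi.$$
In particular, $L$ preserves each $\mathcal P_l$.

The last term lowers the degree. The middle operator is PSD for the Fischer inner product $(\psi,\chi)\mapsto(\psi(\partial)\chi)(0)$, in which $g(\partial)$ is the adjoint of multiplication by $g$. The space $\mathcal P_l/\mathcal P_{l-1}$ is a quotient of the homogeneous polynomials of degree $l$, so the eigenvalues of $L$ on it are at least $l$. By symmetry, $L\succeq2$ on $\mathcal P_l\cap\mathcal P_1^\perp$.

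Let $\psi$ be the orthogonal projection of $\varphi$ onto $\mathcal P_l$. It has no frequencies above $l$. Polarizing (10) and differentiating twice gives
$$\sum_kk^2a_k(\varphi,\psi)=\langle\varphi,L\psi\rangle=\langle\psi,L\psi\rangle=\sum_kk^2a_k(\psi).$$
Since $a_k(\varphi)\ge2a_k(\varphi,\psi)-a_k(\psi)$, we get $\sum_kk^2a_k(\varphi)\ge2\|\psi\|^2_{L^2}$. Now let $l\to\infty$. ∎

**Step 1: The continuous problem.** Let $h>0$ be small. Draw $\theta$ uniformly from $[h,2h]$ and labels $\omega,\omega'$ uniformly from $[0,1]$, independently of each other and of $(U,W)$. For a field $\Phi:\mathcal S\times[0,1]\to\mathbb R^{r\times p}$, abbreviate $\Phi=\Phi(U,\omega)$ and $\Phi'=\Phi(U_\theta,\omega')$. For bounded fields, define
$$\mathcal F(\Phi)=\mathbb E\|\Phi\Phi'^T-I\|_F^2+\alpha\,\mathbb E\|\Phi\Phi^T-I\|_F^2.$$
Our candidate is $\Phi_0=\sqrt s\,U$, where
$$s=\frac{\alpha+\mathbb E\cos\theta}{\alpha+\mathbb E\cos^2\theta}.$$
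Put $\varepsilon=1-s\cos\theta$. The residuals of $\Phi_0$ are $-\varepsilon I$ on the edges and $(s-1)I$ on the loops. For small $h$,
$$\alpha(s-1)=\mathbb E[\varepsilon\cos\theta],\qquad0<s-1\le2h^2/\alpha,\qquad h^2/4\le\varepsilon\le2h^2.\tag{11}$$
The first identity says that $\Phi_0$ is critical. We therefore have the exact expansion
$$\mathcal F(\Phi_0+V)-\mathcal F(\Phi_0)=2\mathcal T(V)+\|\mathcal JV+\mathcal N(V)\|_{L^2}^2,\tag{12}$$
where
$$\begin{aligned}\mathcal T(V)&=\alpha(s-1)\|V\|_{L^2}^2-\mathbb E[\varepsilon\langle V,V'\rangle],\\ \mathcal JV&=\big(\Phi_0V'^T+V\Phi_0'^T,\ \sqrt\alpha\,(\Phi_0V^T+V\Phi_0^T)\big),\\ \mathcal N(V)&=\big(VV'^T,\ \sqrt\alpha\,VV^T\big).\end{aligned}$$
The analogue of (2) is $Q(V)=2\mathcal T(V)+\|\mathcal JV\|^2_{L^2}$, a bounded form on $L^2$. Below, $c$ and $C$ denote positive constants independent of $h$.

**Step 2: The form $\mathcal T$.** Let $\gamma=\mathbb E[\varepsilon(1-\cos\theta)]=\Theta(h^4)$. Let $V_\perp$ be the component of $V$ orthogonal to the affine functions of $U$. We claim that for small $h$ there is $\gamma'>0$ with
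$$\mathcal T(V)\ge-\gamma\|\mathbb EV\|_F^2+\gamma'\|V_\perp\|_{L^2}^2.\tag{13}$$

The form $\mathcal T$ acts entrywise, so we consider scalar functions. Its operator equals $-\gamma$ on constants, $0$ on linear functions, and $\alpha(s-1)$ on functions with zero mean in $\omega$. The remaining invariant subspace consists of the functions $\varphi(U)$ orthogonal to $\mathcal P_1$. On it, (10) and (11) give
$$\mathcal T(\varphi)=\gamma\sum_k(\lambda_h(k)-1)a_k(\varphi),\qquad\lambda_h(k)=\mathbb E[\varepsilon(1-\cos k\theta)]/\gamma.$$
For each $k$, we have $\lambda_h(k)\to k^2$ as $h\to0$. Also $\lambda_h(k)\ge c\min(k^2,h^{-2})$, because $\mathbb E[1-\cos k\theta]\ge c\min(k^2h^2,1)$.

Suppose that there are $h_j\to0$ and unit vectors $\varphi_j\perp\mathcal P_1$ with $\sum_k\lambda_{h_j}(k)a_k(\varphi_j)<3/2$. Pass to a weak limit $\varphi$. The lower bound on $\lambda_h$ gives $\limsup_j\sum_{k>k_0}a_k(\varphi_j)\le C/k_0^2$. By Lemma 2(i), $\|\varphi\|_{L^2}=1$, and by Fatou's lemma, $\sum_kk^2a_k(\varphi)\le3/2$. This contradicts Lemma 2(ii). Hence (13) holds with $\gamma'=\min\{\gamma/2,\alpha(s-1)\}$.

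**Step 3: The Hessian.** Let $\mathcal K$ be the space of fields $\Lambda U+U\Omega$ with constant skew-symmetric $\Lambda$ and $\Omega$. We show that, for small $h$,
$$Q(V)\le0\quad\Longrightarrow\quad V\in\mathcal K.\tag{14}$$

The fields with zero mean in $\omega$ are $Q$-orthogonal to the fields depending only on $U$, and $Q$ is positive definite on them by (13). So consider fields depending only on $U$. The group $O(r)\times O(p)$ acts on them by $V\mapsto OV(O^TUP)P^T$ and preserves $Q$. Let $\mathcal I$ be the isotypic component of the irreducible representation $\mathbb R^{r\times p}$. It contains the constant fields, and $\mathcal I$ and $\mathcal I^\perp$ are $Q$-orthogonal.

*The space $\mathcal I^\perp$.* Here $\mathbb EV=0$, so $Q\ge0$ by (13). If $Q(V)=0$, then $V$ is linear and $\mathcal JV=0$. By linearity,
$$V(U)U^T+UV(U)^T=0,\qquad V(U)W^T+UV(W)^T=0.$$
Denote the rows of $U$ and $W$ by $u_a$ and $w_a$, and write row $a$ of $V(U)$ as $\sum_bu_bD_{ab}$. Entry $(a,a')$ of the second equation is
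$$\sum_bu_bD_{ab}w_{a'}^T+\sum_bw_bD_{a'b}u_a^T=0.$$
Changing the signs of individual rows separates the terms. For all orthonormal $u,w$, we obtain $uD_{ab}w^T=0$ when $a\ne b$, and $u(D_{aa}+D_{a'a'}^T)w^T=0$. So these matrices are multiples of $I$. It follows that $V=\Lambda U+U\Omega$ with $\Omega$ skew-symmetric. The first equation makes $\Lambda$ skew-symmetric, so $V\in\mathcal K$.

*The space $\mathcal I$.* By Frobenius reciprocity, an equivariant linear map $G\mapsto\Psi(G)$ into the fields is determined by $G\mapsto\Psi(G)(U_\circ)$. The latter map commutes with
$$[G_1\ G_2]\mapsto[OG_1O^T\ \ OG_2P^T],\qquad O\in O(r),\ P\in O(p-r).$$
It therefore preserves the two blocks and is a scalar $a$ on the second. Hence $\Psi(G)(U)=aG+\mathcal L(GU^T)U$ for a linear map $\mathcal L$. Every element of $\mathcal I$ thus has the form $V^G+V^\Lambda$, where
$$V^G=G-sUG^TU,\qquad V^\Lambda=\Lambda(U)U,$$
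and $\Lambda(U)\in\mathbb R^{r\times r}$ is now *linear* in $U$. We need three estimates.

(a) The field $V^G$ is the velocity in Lemma 1, whose proof applies with sums replaced by expectations. For a pair at angle $\theta$ with residual $\delta I$, formula (3) reads
$$\ell=r\delta^2\big[(r+2)s+(r+1)s\cos\theta-p\big].$$
Loops are the case $\theta=0$. Since $p=2r+2$, the bracket tends to $1$ as $h\to0$. By invariance, $Q(V^G)$ is a multiple of $\|G\|_F^2$. So (11) gives $Q(V^G)\ge ch^4\|G\|_F^2$.

(b) We have $\mathcal JV^\Lambda=\sqrt s\,\big(\cos\theta\,(\Lambda+\Lambda'^T),\ \sqrt\alpha\,(\Lambda+\Lambda^T)\big)$, where $\Lambda'=\Lambda(U_\theta)$. Keep only the skew-symmetric part of the first component. Since $\Lambda$ is linear,
$$\|\mathcal JV^\Lambda\|^2_{L^2}\ge2s\,\mathbb E[\cos^2\theta\,(1-\cos\theta)]\,\|\operatorname{skew}\Lambda\|^2_{L^2}+4\alpha s\|\operatorname{sym}\Lambda\|^2_{L^2}.$$
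With (13) and $\gamma=O(h^4)$, this gives $Q(V^\Lambda)\ge ch^2\|\Lambda\|^2_{L^2}$.

(c) By Lemma 1, the derivative of a residual $\delta I$ along $V^G$ is $-\delta\sqrt s\,(UG^T+GU_\theta^T)$. Hence the pairs at angle $\theta$ contribute $\delta\,\chi(\theta)$ to the bilinear form $Q(V^G,V^\Lambda)$. Here $\chi$ is a trigonometric polynomial of bounded degree with coefficients $O(\|G\|_F\|\Lambda\|_{L^2})$. It is even because $(U,-W)$ and $(U,W)$ have the same law. By (11),
$$|Q(V^G,V^\Lambda)|=\big|\mathbb E[\varepsilon\,(\chi(0)\cos\theta-\chi(\theta))]\big|\le Ch^4\|G\|_F\|\Lambda\|_{L^2}.$$

Since $h^8=o(h^4\cdot h^2)$, these estimates make $Q$ positive definite on $\mathcal I$ for small $h$. This proves (14). We now fix $h$.

**Step 4: A barrier in $L^2$.** The functional $\mathcal F$ is invariant under $\Phi\mapsto O\Phi P^T$ for orthogonal $O$ and $P$. Let $\mathcal O$ be the orbit of $\Phi_0$, whose tangent space at $\Phi_0$ is $\mathcal K$. We claim that there are $\eta,\zeta>0$ such that every bounded $\Phi$ satisfies
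$$\operatorname{dist}_{L^2}(\Phi,\mathcal O)\le\eta\quad\Longrightarrow\quad\mathcal F(\Phi)\ge\mathcal F(\Phi_0)+\zeta\operatorname{dist}_{L^2}(\Phi,\mathcal O)^2.\tag{15}$$

Suppose not, and use the symmetry to move the nearest point of $\mathcal O$ to $\Phi_0$. By (12), there are $\eta_j\to0$ and unit vectors $V_j\perp\mathcal K$ with
$$2\mathcal T(V_j)+\|\mathcal JV_j+\eta_j\mathcal N(V_j)\|_{L^2}^2\le1/j.$$
Pass to a weak limit $V\perp\mathcal K$. The functions $\mathcal JV_j+\eta_j\mathcal N(V_j)$ are bounded in $L^2$, and $\eta_j\mathcal N(V_j)\to0$ in $L^1$. So they converge weakly to $\mathcal JV$.

By (13), $\mathcal T$ is a nonnegative form minus a form of finite rank, and is thus weakly lower semicontinuous. Hence $Q(V)\le0$, and (14) gives $V=0$. The affine components of $V_j$ then tend to zero. Now (13) gives $\liminf_j\mathcal T(V_j)\ge\gamma'>0$, a contradiction.

**Step 5: A finite graph.** Put $\xi=\min\{\zeta\eta^2/3,\ \mathcal F(\Phi_0)/2\}>0$. Since $\mathcal S$ is a standard atomless probability space, we can partition it into cells $\mathcal S_1,\dots,\mathcal S_l$ of equal measure so that the cellwise average $\Phi_1$ of $\Phi_0$ is arbitrarily close to $\Phi_0$ in $L^4$. We arrange that $\|\Phi_1-\Phi_0\|_{L^2}<\eta$ and $\mathcal F(\Phi_1)<\mathcal F(\Phi_0)+\xi$.

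Let $\pi_{ab}=\mathbb P(U\in\mathcal S_a,\ U_\theta\in\mathcal S_b)$. This matrix is symmetric, with row sums $1/l$. On the vertex set $[l]\times[N]$, join distinct vertices $(a,i)$ and $(b,j)$ independently with probability $\pi_{ab}$. Let $N\to\infty$. By the scalar and matrix Bernstein inequalities, with probability tending to one:

- all degrees are $(1+o(1))N/l$;
- the adjacency matrix is within $o(N)$ of $\pi\otimes\mathbf 1\mathbf 1^T$ in spectral norm.

Fix such graphs and add all self-loops.

To a point $X$, associate the field $\Phi_X$ that equals $X_{(a,i)}$ on $\mathcal S_a\times(\frac{i-1}N,\frac iN]$. The quantity $\|X_vX_w^T-I\|_F^2$ is a fixed finite sum of products of a polynomial in $X_v$ and a polynomial in $X_w$. The two properties above therefore imply, for large $N$, that
$$\big|\hat f(X)/N^2-\mathcal F(\Phi_X)\big|\le\xi\qquad\text{whenever }\max_v\|X_v\|_F^2\le2r.\tag{16}$$

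Let $\hat X$ minimize $\hat f$ over the compact set
$$\big\{X:\ \max_v\|X_v\|_F^2\le2r,\ \ \operatorname{dist}_{L^2}(\Phi_X,\mathcal O)\le\eta\big\}.$$
This set contains the point corresponding to $\Phi_1$. By (15) and (16),
$$0<\mathcal F(\Phi_0)-\xi\le\hat f(\hat X)/N^2<\mathcal F(\Phi_0)+2\xi.$$
Points of the set at distance exactly $\eta$ have $\hat f/N^2\ge\mathcal F(\Phi_0)+2\xi$. So the distance constraint is inactive at $\hat X$.

Suppose that $\|\hat X_v\|_F^2=2r$ for some $v$. Then $\|M_{vv}\|_F^2\ge4r$, and the derivative of $\hat f$ under scaling of $\hat X_v$ is
$$4\sum_wc_{vw}\langle M_{vw}-I,M_{vw}\rangle\ge4d_v(2\alpha r-r/4)>0.$$
Shrinking $\hat X_v$ slightly would decrease $\hat f$ within the set, which is impossible.

Thus no constraint is active, and $\hat X$ is a local minimum of $\hat f$ with positive value. The loss is a sum over connected components, none of which is a single vertex. Restricting $\hat X$ to a component with positive loss gives the required graph and spurious local minimum. ∎
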